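# The stability radius of a full Steiner network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order method of Rosenberg, Ye and Anderson updates a Euclidean Steiner minimum tree after its terminals move, provided that the topology does not change. We study the largest radius within which all terminals can move independently while this assumption holds. Consider a planar tree that is full, meaning that each of its $n$ terminals is a leaf, with length $L$ and longest edge $\ell_{\max}$. We prove that the radius is at most $3\sqrt3\,\ell_{\max}/n$, and at most $(\kappa+o(1))L/(n\ln n)$, where $\kappa=\frac{\sqrt3}{2}\ln2\,\ln\frac{1+\sqrt5}{2}\approx0.289$. The constant $\kappa$ is optimal for locally minimal trees whose edges are allowed to cross. For every $n\ge3$, we construct a full Steiner minimum tree that attains both bounds up to a constant factor. Neither bound holds in three or more dimensions, where for even $n\ge6$ we construct full Steiner minimum trees whose radius is a constant fraction of $\ell_{\max}$.

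**Keywords:** Steiner tree, network optimisation, perturbed networks, stability radius

## 1. Introduction

The Euclidean Steiner tree problem asks for a shortest network joining given points, called *terminals*. The network may branch at additional *Steiner points*, and a solution is a Euclidean Steiner minimum tree (ESMT). Finding one is NP-hard (Garey et al., 1977). Every ESMT splits at its terminals into *full components*, in which all terminals are leaves. In the plane, a full component with known topology can be computed in linear time (Melzak, 1961; Hwang, 1986). It is therefore valuable to know how long an optimal topology stays optimal when the terminal positions are uncertain or are revised.

Rosenberg et al. (2026) give a first-order formula for the new Steiner points after such a revision, and apply it in steps when the revision is large. Their theorem assumes that the perturbation leaves the number of Steiner points and the edge set unchanged. They note that this assumption can be strong, but do not quantify it. In this paper, we ask how large a perturbation it can cover *on the most favourable instance*. The answer limits every method that keeps the topology, whatever its order of accuracy or step size.

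Monma and Suri (1992) studied the corresponding sensitivity question for minimum spanning trees. For Steiner trees, most results are qualitative. Configurations with a unique ESMT of a given type form a connected set (Edelsbrunner and Strelkova, 2012), and planar configurations with several ESMTs have codimension at least one (Basok et al., 2024). The closest quantitative result is Lemma 3 of Cherkashin et al. (2026). It shows that if all competing trees are longer by $\varepsilon$, then shifts smaller than $\varepsilon/(5n)$ preserve the topology up to contraction of terminal edges. Large full ESMTs have been built by sprouting very short edges (Brazil et al., 2010) and from self-similar binary trees with a small ratio (Cherkashin and Teplitskaya, 2023). Their shortest edges make the tolerated perturbation smaller than $L/n$ by at least a power of $n$. We know of no earlier general upper bound below the elementary $L/n$.

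This paper makes three contributions. First, we prove that a full planar tree cannot tolerate all perturbations of size greater than $3\sqrt3\,\ell_{\max}/n$, or greater than $(\kappa+o(1))L/(n\ln n)$. The constant $\kappa$ is exact for locally minimal trees with crossings allowed. Second, we construct full planar ESMTs that attain both orders and remain globally optimal under every perturbation of that size. Third, we show that the obstruction is planar: for $d\ge3$ and even $n\ge6$, the best radius of a full ESMT in $\mathbb R^d$ has order $L/n$.

Section 2 gives the background and defines the problem. Section 3 proves the bounds and presents the constructions. Section 4 gives an example and states the limits of the results, and Section 5 concludes.

## 2. Background and Problem Formulation

### 2.1 Minimum Trees and Full Steiner Trees

We write $|S|$ for the length of a network $S$. An ESMT in $\mathbb R^d$ has the following standard properties (Gilbert and Pollak, 1968).

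- **P1.** It is a finite tree of line segments, contained in the convex hull of the terminals.
- **P2.** Every non-terminal vertex has three edges, meeting at angles of $2\pi/3$.
- **P3.** If some spanning tree of the terminals has all edges of length at most $b$, then so does the ESMT.

A *full topology* $G$ is an abstract tree with $n\ge3$ labelled leaves and $n-2$ vertices of degree three. Given terminal positions $t$, a *placement* $s$ of the Steiner points has cost

$$J(t,s)=\sum_{e\in G}|z_e|,$$

where $z_e$ is the vector along the edge $e$. A *full Steiner tree* (FST) is a placement with no edge of length zero that satisfies P2, or equivalently $\partial J/\partial s=0$. We allow the edges of an FST to cross. A full ESMT is an FST without crossings.

We use the following classical estimates.

**Lemma 1.**

*(a) Let $S$ be a tree of segments with marked vertices $x_j$, and let $f_j$ be vectors with sum zero. Suppose that, for each edge, the $f_j$ on one side of it sum to a vector of norm at most $1$. Then $|S|\ge\sum_j\langle f_j,x_j\rangle$.*

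*(b) Give each oriented edge of $G$ a unit vector $u_e$, reversed with the orientation, so that the three vectors leaving each Steiner point sum to zero. A placement in which every $z_e$ is a non-negative multiple of $u_e$ is the unique minimiser of $J(t,\cdot)$.*

*Proof.* For (a), let $F_e$ be the sum on the side into which $e$ points. Telescoping gives $\sum_j\langle f_j,x_j\rangle=\sum_e\langle F_e,z_e\rangle\le|S|$.

For (b), every placement satisfies $J\ge\sum_e\langle u_e,z_e\rangle$, and the right side does not depend on $s$. Equality holds exactly when each $z_e$ is a non-negative multiple of $u_e$. Root $G$ at a terminal. In a placement with equality, each Steiner point is the intersection of two lines through its children, with prescribed non-parallel directions. The placement is therefore determined from the leaves upwards. ∎

### 2.2 The Stability Radius Problem

We measure a perturbation $v=(v_1,\dots,v_n)$ by $\|v\|=\max_j|v_j|$.

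The *stability radius* $r(\mathcal T)$ of an ESMT $\mathcal T$ is the supremum of the $\delta$ such that, whenever $\|v\|\le\delta$, the terminals $t+v$ have an ESMT with the same topology. This is the radius of the largest ball on which the hypothesis of Rosenberg et al. (2026, Theorem 2) holds.

The *local stability radius* $r_{\rm loc}(\mathcal T)$ of an FST is defined in the same way, but requires only an FST with the same topology.

Sliding a terminal along its edge onto its neighbour produces a placement with a zero edge. By Lemma 1(b), that placement is the only minimiser, so no FST with this topology exists. Some terminal edge has length at most $L/n$. In every dimension, therefore,

$$r_{\rm loc}\le L/n\ \text{ for an FST},\qquad r\le r_{\rm loc}\ \text{ for a full ESMT}. \tag{1}$$

**Problem 1.** Determine how large $r$ and $r_{\rm loc}$ can be for a full tree with $n$ terminals, relative to its length $L$ and its longest edge $\ell_{\max}$.

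## 3. Main Results

We first compute how the edge lengths of a planar FST respond to a finite perturbation, and deduce the upper bounds and the optimality of $\kappa$. We then construct minimum trees with a large radius, in the plane and in space.

### 3.1 Exact Update of the Edge Lengths

Identify the plane with $\mathbb C$ and write $x\times y=\operatorname{Im}(\bar xy)$. In an FST, let $u_j$ be the unit direction of the edge arriving at $t_j$.

A *branch* $A$ at a Steiner point $p$ consists of an edge leaving $p$ and everything beyond that edge. Let $u_A$ be the direction of its first edge and $L_A$ its length, and write $j\in A$ for its terminals. By P2 and telescoping,

$$\sum_{j\in A}u_j=u_A,\qquad \sum_{j\in A}\bar u_j(t_j-p)=L_A,\qquad \sum_{j=1}^n\bar u_jt_j=L. \tag{2}$$

The last identity is Maxwell's formula. The next lemma is an algebraic form of Melzak's construction.

**Lemma 2.** *Let $\mathcal T$ be a planar FST and let $\|v\|<L/n$. Put*

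$$\theta=\arg\Big(L+\sum_j\bar u_jv_j\Big)\in\Big(-\frac\pi2,\frac\pi2\Big).$$

*Write $u'=e^{i\theta}u$ for each edge direction $u$, and put $\mu_j=u_j'\times v_j$. Then*

$$L\sin\theta=\sum_j\mu_j. \tag{3}$$

*There is a placement for $t+v$, continuous in $v$ and equal to $\mathcal T$ at $v=0$, whose edge vectors are $\ell_e'u_e'$ with $\ell'_e$ real. It has the following properties.*

*(a) If $A$ is a branch at $p$, the new position $p'$ satisfies*

$$u_A'\times(p'-p)=\sum_{j\in A}\mu_j-L_A\sin\theta. \tag{4}$$

*(b) Let an edge of length $\ell$ run from a Steiner point $p$ to a vertex $x$, and let $C$ be another branch at $p$. If $x$ is a Steiner point, let $A$ be the branch at $x$ with $u_A=-u_C$, and put $\eta=0$. If $x=t_j$, let $A$ be empty and put $\eta=-u_C'\times v_j$. Then, for a sign $\chi$ independent of $v$,*

$$\frac{\sqrt3}{2}\ell'=\frac{\sqrt3}{2}\ell\cos\theta+\chi\Big[\eta+\sum_{j\in A\cup C}\mu_j-\Big(L_A+L_C+\frac\ell2\Big)\sin\theta\Big]. \tag{5}$$

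*(c) If all $\ell_e'$ are positive, the placement is an FST. They are all positive whenever $\|v\|<r_{\rm loc}$.*

*Proof.* Put $t'=t+v$. The choice of $\theta$ gives $\sum_ju_j'\times t_j'=0$, which is (3).

At each Steiner point $p$, impose the three equations

$$u_A'\times p'=\sum_{j\in A}u_j'\times t_j',$$

one for each branch. They sum to $0=0$ and any two are independent, so they determine $p'$. Both ends of an edge satisfy the equation belonging to that edge, so the edge is parallel to $u_e'$. Subtracting $u_A'\times p$ and using (2) gives (4).

For (b), let $u$ be the direction from $p$ to $x$, and define $\chi$ by $-\bar u_Cu=\frac12+i\chi\frac{\sqrt3}2$. Add (4) for $C$ to (4) for $A$, or to the definition of $\eta$ when $x$ is a terminal. This gives

$$-u_C'\times(\ell'u'-\ell u)=\eta+\sum_{j\in A\cup C}\mu_j-(L_A+L_C)\sin\theta.$$

The left side equals $\chi\frac{\sqrt3}2(\ell'-\ell\cos\theta)+\frac\ell2\sin\theta$, which proves (5).

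The first claim in (c) is immediate. If the second failed, there would be a first point on the segment from $0$ to $v$ at which some $\ell_e'$ vanishes. By Lemma 1(b), no FST with the given topology exists there. This contradicts $\|v\|<r_{\rm loc}$. ∎

### 3.2 Upper Bounds in the Plane

In a rooted FST, let $\ell_x$ be the length of the edge entering a vertex $x$. Let $n_x$ be the number of terminals at or below $x$, and let $L_x$ be the length of the entering edge and everything below it.

If the parent of $x$ is not the root, then $x$ has one sibling $x^*$. If $x$ is also a Steiner point, its *outer child* $x^\circ$ is the child whose edge is antiparallel to the edge entering $x^*$. The other child is *inner*. For a terminal $x$, quantities indexed by $x^\circ$ are zero.

For the upper bounds, we root the tree at a Steiner point whose three branches each contain at most $n/2$ terminals. Such a point is found by repeatedly moving into a branch that contains more than $n/2$.

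**Lemma 3.** *If the parent $p$ of $x$ is not the root, then*

$$\frac{\sqrt3}{2}\ell_x\ \ge\ r_{\rm loc}\Big[n_{x^*}+n_{x^\circ}+\frac{n-2n_p}{L}\big(L_{x^*}+L_{x^\circ}\big)\Big]. \tag{6}$$

*Proof.* Let $\delta<r_{\rm loc}$. We apply (5), with $C$ and $A$ the branches entering $x^*$ and $x^\circ$. Choose $\mu_j=-\chi\delta$ on $A\cup C$, choose $\mu_j=\chi\delta$ for the $n-n_p$ terminals not below $p$, and choose $\mu_j=0$ otherwise.

These values can be realised. By (1), we may define $\theta\in(-\pi/2,\pi/2)$ by (3), and we then set $v_j=i\mu_je^{i\theta}u_j$. This gives $\|v\|\le\delta$ and $L+\sum_j\bar u_jv_j=e^{i\theta}L\cos\theta$, as Lemma 2 requires.

Now $\eta=0$ and $\chi L\sin\theta\ge\delta(n-2n_p)\ge0$. Since $\ell_x'>0$, equation (5) gives (6) with $\delta$ in place of $r_{\rm loc}$. Let $\delta$ increase to $r_{\rm loc}$. ∎

Let $\varphi=(1+\sqrt5)/2$ and $\kappa=\frac{\sqrt3}2\ln2\,\ln\varphi$.

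**Theorem 1 (Upper bounds).** *Every planar FST with $n$ terminals, and hence every full planar ESMT, satisfies*

$$r_{\rm loc}\le\frac{3\sqrt3\,\ell_{\max}}{n}, \tag{7}$$

$$r_{\rm loc}\le\frac{\sqrt3}{2}\,\frac{L}{n\log_\varphi(n/4)}\qquad(n\ge5), \tag{8}$$

$$r_{\rm loc}\le(\kappa+o(1))\frac{L}{n\ln n}. \tag{9}$$

*The $o(1)$ term depends only on $n$ and tends to zero as $n\to\infty$.*

Before giving the proof, we explain the constant. When (6) is summed over the edges, an inner branch is counted once and an outer branch twice. The tree thus acts as a prefix code with letter costs $1$ and $2$, which is a classical source of the golden ratio (see Horibe, 1982). The factor $\ln2$ comes from the rotation term in (6).

*Proof.* Write $r=r_{\rm loc}$.

*Part a).* For $n=3$, (7) follows from (1). For $n\ge4$, some child of the root has at least $n/3$ terminals below it, and one of its children has at least $n/6$. Applying (6) to the sibling of that grandchild gives (7).

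*Part b).* Give cost $0$ to the children of the root, cost $2$ to outer children, and cost $1$ to all other non-root vertices. Let $w_j$ be the total cost on the path from the root to $t_j$. Summing (6) without its last term gives

$$\frac{\sqrt3}2L\ge r\sum_jw_j.$$

Since $\varphi^{-1}+\varphi^{-2}=1$, we have $\sum_j\varphi^{-w_j}\le6/\varphi<4$. By convexity, the average of the $w_j$ is at least $\log_\varphi(n/4)$. This proves (8).

*Part c).* Let $n$ be large. We may assume $r\ge L/(n\ln^2n)$. Put

$$\gamma=\frac1{\ln n},\qquad a=\frac{(1-2\gamma)n}{L},\qquad\varepsilon=\frac{2ra}{\sqrt3},\qquad W_x=n_x+aL_x,$$

and define $\beta$ by $\varphi^{2\beta}=1+2\varepsilon$. Then $\varphi^\beta\le1+\varepsilon$.

Call a non-root vertex *light* if $n_x\le\gamma n$. If the parent of $x$ is light, (6) gives

$$a\ell_x\ge\varepsilon(W_{x^*}+W_{x^\circ}).$$

For such $x$, put $y_x=W_x-\varepsilon W_{x^*}$. We show by induction that $y_x\ge n_x^{1+\beta}$. For a terminal, $y_x=1+a\ell_x-\varepsilon W_{x^*}\ge1$. If $x$ has inner child $b$ and outer child $c$, then

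$$
\begin{aligned}
y_x&\ge W_b+(1+\varepsilon)W_c=y_b+y_c+\varepsilon W_b+2\varepsilon W_c\\
&\ge(1+\varepsilon)y_b+(1+2\varepsilon)y_c\\
&\ge\varphi^{-1}(\varphi n_b)^{1+\beta}+\varphi^{-2}(\varphi^2n_c)^{1+\beta}\ \ge\ n_x^{1+\beta},
\end{aligned}
$$

where the last step is convexity. Applying this to the two children of a light Steiner point $z$ gives $W_z\ge2^{-\beta}n_z^{1+\beta}$. The same inequality holds trivially for terminals.

Let $k$ be the number of light vertices whose parent is not light. They fall into three classes.

- At most three are children of the root.
- At most $2/\gamma$ of the others have a light sibling, since their parents have disjoint terminal sets of size greater than $\gamma n$.
- Each remaining one has $\ell_z\ge r\gamma n$ by (6), so there are at most $L/(r\gamma n)$ of them.

Thus $k=O(\ln^3n)$. The branches entering these $k$ vertices are edge-disjoint and contain all terminals. By convexity,

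$$2n\ge n+aL\ge\sum_zW_z\ge n\Big(\frac n{2k}\Big)^\beta.$$

Hence $\beta\le(1+o(1))\ln2/\ln n$. Since $\varepsilon=(1+o(1))\beta\ln\varphi$ and $r=\sqrt3\,\varepsilon/(2a)$, we obtain (9). ∎

If an arbitrary ESMT keeps its topology, each full component with at least three terminals persists as an FST. This gives the following consequence.

**Corollary 1.** *Let a planar ESMT have stability radius at least $\delta>0$. Each of its full components with $m\ge5$ terminals has an edge of length at least $\delta m/(3\sqrt3)$, and has total length at least $\frac2{\sqrt3}\delta m\log_\varphi(m/4)$.*

The constant in (9) cannot be lowered.

**Theorem 2 (Optimality of the constant).** *There are planar FSTs with $n$ terminals, crossings allowed, for which $r_{\rm loc}\ge(\kappa-o(1))L/(n\ln n)$ as $n\to\infty$.*

*Proof.* Fix $\gamma\in(0,1)$ and let $n$ be large. Define $\beta$ by $n^\beta=2-\gamma$, and put $\varepsilon=\beta\ln\varphi$ and $F(m)=m^{1+\beta}$.

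Root the tree at a terminal, whose child $z$ has $n_z=n-1$. At each vertex with $n_x\ge2$, give the outer child the nearest integer to $n_x/\varphi^2$ terminals, and give the inner child the rest. Name the two children of $z$ arbitrarily. Once the three directions at $z$ are chosen, the definition of an outer child fixes all other directions. Any positive edge lengths then give an FST.

For $x$ below $z$, set

$$\ell_x=\begin{cases}\varepsilon\big(F(n_{x^*})+F(n_{x^\circ})\big)&\text{if $x$ is a Steiner point},\\ \varepsilon\big(F(n_{x^*})+1\big)&\text{if $x$ is a terminal}.\end{cases}$$

Put $W_x=n_x+L_x$ and $y_x=W_x-\varepsilon F(n_{x^*})$. A terminal has $y_x=1+\varepsilon$. A Steiner point with inner child $b$ and outer child $c$ has

$$y_x=y_b+y_c+\varepsilon F(n_b)+2\varepsilon F(n_c).$$

We have $\ln(n_x/n_b)=\ln\varphi+O(1/n_x)$ and $\ln(n_x/n_c)=2\ln\varphi+O(1/n_x)$. Also $F(m)\le2m$ for $m\le n$. Therefore

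$$
\begin{aligned}
F(n_x)-F(n_b)-F(n_c)&\ge\beta F(n_b)\ln\frac{n_x}{n_b}+\beta F(n_c)\ln\frac{n_x}{n_c}\\
&\ge\varepsilon F(n_b)+2\varepsilon F(n_c)-O(\varepsilon).
\end{aligned}
$$

Summing over the vertices at or below $x$ gives $y_x\le F(n_x)+O(\varepsilon n_x)$. Since $n_{x^*}=O(n_x)$,

$$W_x\le(1+O(\varepsilon))F(n_x). \tag{10}$$

For large $n$, the edges below $z$ thus have total length at most $(1-\gamma/2)n$. Choose $\ell_z\ge\gamma n/2$ so that $L=n$.

Let $\|v\|\le\delta:=(1-\gamma)\frac{\sqrt3}2\varepsilon$. By (3), $|\sin\theta|\le\delta$. For $x$ below $z$, (10) bounds the bracket in (5) in absolute value by $(1+O(\varepsilon))\delta\ell_x/\varepsilon$. Hence $\ell_x'\ge(\gamma-O(\varepsilon))\ell_x>0$. For the root edge the bracket is $O(\delta n)$, so $\ell_z'>0$ as well.

It follows that $r_{\rm loc}\ge(1-\gamma)\frac{\sqrt3}2\ln\varphi\,\ln(2-\gamma)/\ln n$. Letting $\gamma$ tend to zero slowly completes the proof. ∎

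### 3.3 Building Blocks for Minimum Trees

Theorem 2 does not address global minimality. A locally minimal tree can be made shortest by adding enough terminals of degree two along its edges (Ivanov and Tuzhilin, 2009; Ivanov et al., 2014). We adapt that idea, with three further requirements: the tree must stay full, it must withstand perturbation, and each edge may receive only a bounded number of new terminals.

Let $\rho>0$ be small. Take a point $x_0$, a unit vector $u$, a *period* $\lambda>0$, and unit vectors $\nu_1,\dots,\nu_N$ orthogonal to $u$. For $1\le k\le N$, define

$$g_k=\tfrac12u+\tfrac{\sqrt3}2\nu_k,\qquad f_k=g_k-u,\qquad x_k=x_{k-1}+\lambda u+\tfrac{\sqrt3}2\rho\lambda\nu_k,$$

$$s_k=x_{k-1}+\tfrac12\lambda u,\qquad s_k^+=s_k+\rho\lambda g_k,\qquad a_k=s_k-\tfrac14\rho\lambda f_k,\qquad b_k=s_k^++\tfrac14\rho\lambda f_k.$$

The *kinked segment* is the path $x_0,s_1,s_1^+,\dots,s_N,s_N^+,x_N$, with a terminal $a_k$ joined to each $s_k$ and a terminal $b_k$ joined to each $s_k^+$. The four points $a_k,s_k,s_k^+,b_k$ form a *kink*. The vectors $u,f_k,g_k$ have unit length and $u+f_k=g_k$, so a kinked segment is an FST. Also

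$$\langle f_k,b_k-a_k\rangle=\rho\lambda,\qquad\langle g_k,b_k-a_k\rangle=\tfrac54\rho\lambda. \tag{11}$$

A kink read backwards is again a kink, with $a_k,b_k$ exchanged and $u,f_k,g_k$ negated.

Let $\omega=e^{i\pi/3}$. We use two *blocks*.

- The *straight block* is a kinked segment in $\mathbb R^d$ with $N=1$ and $\lambda=1$. It has two ends.
- The *branching block* is planar. It consists of kinked segments along the three arms $[-1,0]$, $[0,\omega/2]$ and $[0,\bar\omega/2]$, each with $N=1000$ and $\nu_k=(-1)^kiu$. Its ends are the *entry* $-1$ and the *exits* $\omega/2$ and $\bar\omega/2$.

We say that a tree $S$ *follows* a topology $G$ if the Steiner points of $G$ can be assigned to points of $S$ with the following property. The paths of $S$ joining adjacent vertices of $G$ cover $S$, and no two of them share a segment. Paths of length zero are allowed.

**Lemma 4.** *If an ESMT $S$ follows $G$, and its terminals have an FST $\mathcal T$ with topology $G$, then $S=\mathcal T$ and $\mathcal T$ has no crossings.*

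*Proof.* Let $s$ be the assigned placement and $L$ the cost of $\mathcal T$. Then $L\ge|S|\ge J(t,s)\ge L$. By Lemma 1(b), $s$ is the placement of $\mathcal T$, and all the paths are straight. By P2, the resulting map from $G$ onto $S$ is locally injective. A locally injective map between trees is injective. ∎

**Lemma 5.** *Let $\rho$ be sufficiently small. Move the ends of a block by at most $20\rho$ and its other terminals by at most $\rho^2$. Then every ESMT $S$ of the moved terminals, ends included, follows the topology of the block.*

*Proof.* Implied constants are independent of $\rho$. Let $p_i$ be the moved ends and $u_i$ the original outward directions at the ends. Then $\sum_iu_i=0$. Put $\Lambda=\sum_i\langle u_i,p_i\rangle$, and let $P$ be the sum of the periods of all kinks.

Keeping the original Steiner points gives a competitor. Moving an end by $\Delta$ changes the length of its edge by $\langle u_i,\Delta\rangle+O(\rho^2)$. By telescoping and (11),

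$$|S|\le\Lambda+\rho P+O(\rho^2). \tag{12}$$

Let $S_0$ be the smallest subtree of $S$ containing the ends. It is a union of paths $\pi_i$ from a common point $o$ to the $p_i$, disjoint except at $o$. For a straight block, take $o$ to be the first end. By (12),

$$|S\setminus S_0|+\sum_i\big(|\pi_i|-\langle u_i,p_i-o\rangle\big)=|S|-\Lambda=O(\rho).$$

Every term on the left is non-negative. Each kink terminal therefore lies within $O(\rho)$ of its *attachment*, the first point of $S_0$ reached from it along $S$.

Moreover, a subpath of $\pi_i$ from $x$ to $x'$ has length at most $\langle u_i,x'-x\rangle+O(\rho)$. It follows that $\pi_i$ stays within $O(\sqrt\rho)$ of the line $p_i+\mathbb Ru_i$, and never moves backwards along that line by more than $O(\rho)$.

The distances between different kinks, and from a kink to the lines of the other arms, are bounded below. For small $\rho$, the kinks of the arm leading to $p_i$ thus attach to $\pi_i\setminus\{o\}$ in their original order, without interleaving.

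Read each kink towards the end $p_i$ of its arm. Call it *correct* if $a$ attaches strictly before $b$. Assign vectors as follows:

- $u_i$ to the end $p_i$;
- $-f$ and $f$ to the terminals $a$ and $b$ of a correct kink;
- $-g$ and $g$ to the terminals $a$ and $b$ of any other kink.

An edge outside $S_0$ cuts off terminals of only one kink, so its sum has norm at most $1$. An edge of $\pi_i$ splits at most one kink, and the sum on the side of $p_i$ is $u_i$, or $u_i+f=g$, or $u_i-g=-f$. Lemma 1(a) and (11) give

$$|S|\ge\Lambda+\rho P+\frac\rho4\sum_{\text{incorrect kinks}}\lambda-O(\rho^2).$$

For small $\rho$, comparison with (12) shows that every kink is correct. The attachments, together with $o$ for a branching block, give the required assignment. ∎

### 3.4 Minimum Trees Attaining the Bounds

**Theorem 3 (Matching planar construction).** *There is a constant $c>0$ with the following property. For every $n\ge3$, some set of $n$ planar terminals has a unique ESMT, which is full and satisfies*

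$$r\ge\frac{cL}{n\ln n}\qquad\text{and}\qquad r\ge\frac{cD}{n}\ge\frac{c\,\ell_{\max}}n,$$

*where $D$ is the diameter of the terminal set.*

We build the tree from branching blocks. The two *children* of the standard block are its images under $z\mapsto\omega+\omega z/2$ and $z\mapsto\bar\omega+\bar\omega z/2$. Their entries are the exits of the parent, and the collinear edges meeting there are merged.

Start with one block of scale $2^h$ and add children down to scale $1$. The result is an FST $\mathcal T_h$, which we root at its entry. It has $2^{h-i}$ blocks of scale $2^i$ for $0\le i\le h$. Its number of terminals, length and diameter therefore satisfy

$$n_h=\Theta(2^h),\qquad L=\Theta\big((h+1)2^h\big),\qquad D=\Theta(2^h). \tag{13}$$

Its *skeleton*, obtained by setting $\rho=0$, is a truncated self-similar binary tree with ratio $1/2$. The essential point of the next lemma is that $\rho$ does not depend on $h$.

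**Lemma 6.** *There is $\rho>0$ such that, for every $h$, if the terminals of $\mathcal T_h$ move by at most $\rho^2$, then every ESMT of the moved terminals follows the topology of $\mathcal T_h$.*

*Proof.* We prove the statement for each block $Q$ together with its descendants, by induction on the scale. Rescale so that $Q$ is in standard position. We treat its entry as a terminal, and allow the entry to move by up to $8\rho$. If $Q$ has no children, Lemma 5 applies.

Otherwise, let $S$ be an ESMT of the moved terminals, and let $\Gamma$ be the skeleton of $Q$ and its descendants. We show that $S$ can be cut at a single point near each exit.

*Part a) Separation of the skeleton.* Along a path in $\Gamma$ going forwards from $0$, the edges have lengths $1,\frac12,\frac14,\dots$, the last one being truncated. The first has direction $\omega^{\pm1}$ and the second has direction $1$ or $\omega^{\pm2}$. The rest have total length at most $\frac12$. Hence $\operatorname{Re}z\ge-\frac14$ along the path.

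Apply this bound at half the scale, and use the same description of the edges for the imaginary part. The part of $\Gamma$ beyond $\omega$ then satisfies

$$\langle\omega,z\rangle\ge\tfrac78,\qquad\operatorname{Im}z\ge\tfrac{\sqrt3}2-\tfrac12>0.36. \tag{14}$$

The rest of $\Gamma$, apart from $[0,\omega]$, has $\operatorname{Im}z\le0$. In particular, the disc of radius $\frac13$ about $\omega/2$ meets $\Gamma$ only in $[0,\omega]$.

*Part b) $S$ stays near the skeleton.* We compare with a circle and integrate over radii, as in Cherkashin et al. (2026). All periods are at most $0.001$, so by P3 every edge of $S$ has length at most $b=0.002$.

Let $z\in S$ be at distance $R$ from the nearest terminal. The length of $S$ in the open disc of radius $R$ about $z$ is at most $2\pi R$, since this part could be replaced by the boundary circle.

For almost every $\tau<R$, consider the component containing $z$ of the part of $S$ within distance $\tau$ of $z$. Its leaves lie on the circle of radius $\tau$, and its other vertices have degree three. A path from $z$ to that circle contains at least $\tau/b-1$ Steiner points, so there are at least $\tau/b$ leaves. Integrating over $\tau$ gives $R^2/(2b)\le2\pi R$, and thus $R\le4\pi b<0.026$. For small $\rho$, all of $S$ therefore lies within $0.03$ of $\Gamma$.

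*Part c) $S$ is flat near an exit.* Use coordinates $z=\omega/2+(x+iy)\omega$. By Parts a) and b), within distance $0.3$ of $\omega/2$, points of $S$ have $|y|\le0.03$ and terminals have $|y|\le\rho$. We claim that within distance $0.1$ of $\omega/2$, all points of $S$ have $|y|\le\rho$. The argument is a local form of the wedge property of Gilbert and Pollak (1968).

Suppose such a point has $y>\rho$. Move along its edge to an endpoint whose $y$-coordinate is at least as large. From each Steiner point reached, continue along an edge within $60^\circ$ of the positive $y$-direction, which exists by P2.

On these later edges, $y$ increases by at least half the distance travelled. While the walk stays within $0.3$ of $\omega/2$, its length is therefore at most $b+0.06$, so it never leaves that disc. It never reaches a terminal, because $y>\rho$. It must then continue for ever with $y$ strictly increasing, which is impossible in a finite tree. The case $y<-\rho$ is symmetric.

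*Part d) Cutting the tree.* For small $\rho$, the rectangle $|x|\le3\rho$, $|y|\le\rho$ contains no terminal. By Part c), $S$ can leave it only through the two sides $x=\pm3\rho$.

Suppose every section $x=\text{const}$ of the rectangle met $S$ at least twice. Then $S$ would have length at least $12\rho$ inside it. Replacing that part by the two sides and a segment between them costs only $10\rho$, a contradiction. Hence some section $x=x_0$ contains at most one point of $S$.

Consider the wedge

$$U=\{z:\langle\omega,z\rangle>\tfrac12+x_0,\ \operatorname{Im}z>\tfrac15\}.$$

By Part a), the terminals in $U$ are exactly those of the upper child of $Q$ and its descendants. Also, every point of $\partial U$ within $0.03$ of $\Gamma$ has $x=x_0$ and $|y|\le0.03$. Parts b) and c), and the connectedness of $S$, now show that $S\cap\partial U$ is a single point. It lies within $4\rho$ of $\omega/2$. The same argument applies at $\bar\omega/2$.

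These two points cut $S$ into three trees. Each is an ESMT of its own terminals and cut points, since otherwise $S$ could be shortened. Lemma 5 applies to the tree belonging to $Q$. The induction hypothesis applies to the other two, because $4\rho$ becomes $8\rho$ on the scale of a child. Joining the paths at the two cut points completes the induction. ∎

*Proof of Theorem 3.* Fix $\rho$ as in Lemma 6. Implied constants may now depend on $\rho$, but not on $h$.

First let $n=n_h$, and let $\|v\|\le\delta$ for a small constant $\delta$. By (3) and (13), $|\sin\theta|=O(\delta/(h+1))$.

A Steiner point in a block of scale $2^i$ has two forward branches. Each has $O(2^i)$ terminals and length $O((i+1)2^i)$. Applying (4) to both shows that the point moves by

$$O\Big(\delta2^i+(i+1)2^i\frac{\delta}{h+1}\Big)=O(\delta2^i).$$

Every edge at that point has length $\Omega(2^i)$. For a small enough $\delta\le\rho^2$, independent of $h$, all $\ell_e'$ are therefore positive, and an FST with the original topology exists. By Lemmas 4 and 6, it is the unique ESMT. Thus $r\ge\delta$, and (13) gives the stated bounds.

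For general $n$, take the least $h$ with $n_h\ge n$. Within the blocks of scale $1$, repeatedly delete two sibling terminals and make their parent a terminal. Each step lowers the number of terminals by one. The process can continue down to $n_{h-1}$ terminals, or to three if $h=0$, so we may stop at $n$.

The pruned tree satisfies the same estimates, so it persists as an FST when $\|v\|\le\delta$. Reattach the deleted pieces at the moved terminals, rotated through $\theta$. The result is an FST with the topology of $\mathcal T_h$, whose terminals have moved by $O(\delta)$. After reducing $\delta$ by a constant factor, Lemmas 4 and 6 show that it is the unique ESMT. A subtree of a unique ESMT is the unique ESMT of its leaves, which completes the proof. ∎

### 3.5 Three and More Dimensions

In the plane, a kink can slide sideways with its terminals fixed and with no edge changing direction. In space, kinks in different planes prevent each other from sliding.

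**Theorem 4 (Higher dimensions).** *For each $d\ge3$ there is $c_d>0$ with the following property. For every even $n\ge6$, some set of $n$ terminals in $\mathbb R^d$ has a unique ESMT, which is full and satisfies $\ell_{\max}\le1$, $L\le n$ and $r\ge c_d$.*

By (1), the order $L/n$ attained here is optimal.

*Proof.* Take the kinked segment with $N=(n-2)/2$, $\lambda=1$, $x_0=0$ and $u=e_1$, where $\nu_k$ runs cyclically through $e_2,e_3,-e_2,-e_3$. It is a chain of $N$ straight blocks and has length $N(1+\rho)$. Fix $\rho$ sufficiently small.

*Part a) Every ESMT follows this topology.* Move the terminals by at most $\rho^2$, and let $S$ be an ESMT. By P1, $S$ lies within $w=2\rho$ of the first coordinate axis.

For $1\le k<N$, consider the hyperplanes perpendicular to the axis whose first coordinate lies within $5w$ of $k$. Choose one, $\Pi_k$, that meets $S$ in the fewest points, and call this number $M_k$. Let $\Pi_0$ and $\Pi_N$ be the perpendicular hyperplanes through the two end terminals. By P1, $M_0=M_N=1$.

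Suppose the largest of these numbers is $M=M_k\ge2$. Let $\Delta$ be the distance between $\Pi_{k-1}$ and $\Pi_{k+1}$. The part of $S$ between them has length at least $\Delta+10w(M-1)$.

Replace that part by a segment of the axis, with perpendicular links to the four kink terminals and the at most $2M$ boundary points. This costs at most $\Delta+w(2M+4)$, which is smaller. Hence every $M_k$ equals $1$.

The resulting cut points lie within $14\rho$ of the ends of the blocks. Lemma 5 applies to each piece, so $S$ follows the topology of the chain.

*Part b) The FST persists.* Let $H=\partial^2J/\partial s^2$ at the unperturbed tree. As in Rosenberg et al. (2026), it decomposes over the edges:

$$\xi^\top H\xi=\sum_{e=xy}\frac{|P_e(\xi_x-\xi_y)|^2}{\ell_e}.$$

Here $P_e$ projects onto the orthogonal complement of $e$, and $\xi$ is zero at terminals.

Consider the six edges of two consecutive kinks and the edge joining them. Suppose all seven terms vanish. The terminal edges force $\xi_{s_k}$ and $\xi_{s_k^+}$ to be multiples of $f_k$. Their difference is a multiple of $g_k$, so both equal the same vector $\alpha_kf_k$. The joining edge then gives $\alpha_k\nu_k=\alpha_{k+1}\nu_{k+1}$. Since $\nu_k\perp\nu_{k+1}$, both coefficients vanish.

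These seven terms thus form a positive definite form in the four displacements. All such groups are congruent, every Steiner point belongs to one, and every edge belongs to at most two. Consequently $c_1I\preceq H\preceq c_2I$, with positive constants independent of $N$.

The Steiner points lie along a path, so $H$ is block tridiagonal. We use a standard argument for banded matrices (see Demko et al., 1984). In the series

$$H^{-1}=c_2^{-1}\sum_{m\ge0}(I-H/c_2)^m,$$

the $m$th power has spectral norm at most $(1-c_1/c_2)^m$, and at most $2m+1$ non-zero blocks in each block row. Hence $H^{-1}$ is bounded in the maximum norm, independently of $N$.

Define

$$\Phi(\xi)=\xi-H^{-1}\frac{\partial J}{\partial s}(t+v,s+\xi).$$

Each block of $\partial J/\partial s$ involves three edges, whose lengths are bounded below. For $\|v\|$ and $\|\xi\|$ below a fixed constant, we therefore have

$$\|\Phi(0)\|\le C\|v\|,\qquad\|D\Phi(\xi)\|\le C(\|v\|+\|\xi\|),$$

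with $C$ independent of $N$.

Choose $c_d\le\rho^2$ small enough. Whenever $\|v\|\le c_d$, the map $\Phi$ is a contraction of the ball $\|\xi\|\le2Cc_d$ into itself, and no edge vanishes on that ball. Its fixed point is an FST. By Part a) and Lemma 4, this FST is the unique ESMT. ∎

## 4. Example and Limitations

### 4.1 A Flat Chain and a Twisted Chain

Consider the chain of Theorem 4 and its flat version, in which $\nu_k=(-1)^ke_2$. They have the same topology and the same edge lengths. Both are unique ESMTs, since Part a) of that proof and Lemma 4 apply to either.

The flat chain has stability radius at most $3\sqrt3/n$ by (7), even when only perturbations within its plane are allowed. The twisted chain has radius at least $c_3$, however long it is. Thus the topology and edge lengths of a spatial ESMT do not determine its radius to within any factor $o(n)$.

### 4.2 Limits of the Results

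The stability radius concerns the worst direction of perturbation. Particular motions, such as translations and rotations, preserve the topology at any size.

For an ESMT that is not full, the bounds apply to each full component, as in Corollary 1. They say little when all components are small.

The constant $\kappa$ is proved optimal only for $r_{\rm loc}$, over FSTs with crossings allowed. For minimum trees, Theorems 1 and 3 determine the order of the best radius but not its leading constant. The constant in Theorem 3 is very small and has not been optimised.

## 5. Conclusion and Future Work

Among full planar ESMTs with $n$ terminals, the largest stability radius is $\Theta(L/(n\ln n))$ for a given length, and $\Theta(\ell_{\max}/n)$ for a given longest edge. Beyond these scales, every such tree has a perturbation for which no topology-preserving update recovers an ESMT. In three or more dimensions, the radius can instead be a constant fraction of the longest edge.

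The leading constant for planar minimum trees remains open. It would also be useful to know whether soft obstacles, which bend the edges, can remove the planar obstruction in the way that a third dimension does.

## References

Basok, M., Cherkashin, D., Rastegaev, N., and Teplitskaya, Y. (2024). On uniqueness in Steiner problem. *International Mathematics Research Notices*, 2024(10), 8819–8838.

Brazil, M., Ras, C.J., and Thomas, D.A. (2010). Approximating minimum Steiner point trees in Minkowski planes. *Networks*, 56. arXiv:1307.2987.

Cherkashin, D., Prozorov, P., and Teplitskaya, Y. (2026). Universal Ahlfors–David regularity of Steiner trees. arXiv:2602.11294.

Cherkashin, D. and Teplitskaya, Y. (2023). A self-similar infinite binary tree is a solution to the Steiner problem. *Fractal and Fractional*, 7(5), 414.

Demko, S., Moss, W.F., and Smith, P.W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

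Edelsbrunner, H. and Strelkova, N.P. (2012). On the configuration space of Steiner minimal trees. *Russian Mathematical Surveys*, 67(6), 1167–1168.

Garey, M.R., Graham, R.L., and Johnson, D.S. (1977). The complexity of computing Steiner minimal trees. *SIAM Journal on Applied Mathematics*, 32(4), 835–859.

Gilbert, E.N. and Pollak, H.O. (1968). Steiner minimal trees. *SIAM Journal on Applied Mathematics*, 16(1), 1–29.

Horibe, Y. (1982). An entropy view of Fibonacci trees. *The Fibonacci Quarterly*, 20(2).

Hwang, F.K. (1986). A linear time algorithm for full Steiner trees. *Operations Research Letters*, 4(5), 235–237.

Ivanov, A.O., Mel'nikova, A.E., and Tuzhilin, A.A. (2014). Stabilization of a locally minimal forest. *Sbornik: Mathematics*, 205(3).

Ivanov, A.O. and Tuzhilin, A.A. (2009). Stabilization of locally minimal trees. *Matematicheskie Zametki*, 86(4).

Melzak, Z.A. (1961). On the problem of Steiner. *Canadian Mathematical Bulletin*, 4(2), 143–148.

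Monma, C. and Suri, S. (1992). Transitions in geometric minimum spanning trees. *Discrete & Computational Geometry*, 8, 265–293.

Rosenberg, M., Ye, M., and Anderson, B.D.O. (2026). Optimum adaptation of a Steiner network. arXiv:2604.21248.
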